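# Exact Leading Constants for High-Dimensional On-Line Regression over the Euclidean Ball with Smooth Strictly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Cesa-Bianchi's regression bounds for Gradient Descent can be improved when the loss is continuously differentiable and strictly convex and the outcomes lie in a compact set. For instances in the unit ball of dimension at least $T$, the minimax regret over $T$ trials against the Euclidean ball of fixed radius $U$ is $(\kappa+o(1))\sqrt T$, where $\kappa^2=\int_0^U2r\,v(r)\,dr$. Here $v(r)$ is the value of an explicit moment problem for the derivative of the loss. One version of this problem describes masters that fix their weights before seeing the instance, and another describes unrestricted masters. For self-bounded losses, the same formula gives the best constant when $T$ is replaced by a bound on the loss of the reference predictor. We apply the formula to the square loss, the power losses, and logistic regression. Finally, we show that Gradient Descent with a constant learning rate misses the optimal coefficient of $\sqrt T$ whenever the first version of $v$ is not constant on $(0,U)$.

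## 1. INTRODUCTION

On-line regression is a repeated game. In each trial a master receives an instance $x_t\in\mathbb R^N$ of Euclidean norm at most 1, makes a prediction, learns the outcome, and pays a loss. Its regret is the amount by which its cumulative loss exceeds that of a reference predictor $u\cdot x_t$ with $\|u\|\le U$.

Cesa-Bianchi [3] analyzed Gradient Descent (GD) in this game for every twice differentiable convex loss. His Theorem 3 bounds the regret over $T$ trials by $ZU\sqrt T$, where $Z$ bounds the derivative of the loss at the master's predictions. If the squared derivative is at most $a$ times the loss, his Corollary 9 gives regret $U\sqrt{aK}+O(1)$ against reference predictors of cumulative loss at most $K$. He also distinguishes masters that, like GD, choose their weights before seeing the instance from masters that may predict arbitrarily. We call the first kind *linear* and the second kind *free*. We ask what the best constants in these two bounds are, for a given loss and for each kind of master.

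If the environment may choose any convex function with gradients bounded by $Z$, then $ZU\sqrt T$ is the exact minimax regret in dimension at least three [1]. In regression the loss is fixed, and, to our knowledge, sharp constants were available only for particular losses. They are known for the absolute loss [11] and the square loss [4, 16]. For free masters in logistic regression, the sharp upper bound in terms of $T$ follows from the work of Kakade and Ng [9]. In all these cases the constant is a multiple of $U$. For general losses there are upper bounds [3, 15] and rates up to logarithmic factors [13]. Exact constants for general losses were found by Haussler, Kivinen, and Warmuth [6] in the different problem of competing with finitely many experts.

We answer the question for every continuously differentiable, strictly convex loss with a compact outcome set, when $U$ is fixed and the dimension is large. The constant $\kappa$ is given by
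$$
\kappa^2=\int_0^U 2r\,v(r)\,dr, \tag{1}
$$
with $v$ defined in (3) below. In general it is not a multiple of $U$. For the square loss with outcomes in $[1,2]$ and $U>1$, for example, the best coefficient of $\sqrt K$ is $2U$ for linear masters and
$$
2\sqrt{U^2-1-2\ln U}
$$
for free masters.

The integral has the following explanation. The environment wants the predictions to lie near a value $z$ where the derivative of the loss varies greatly. To put them there, it must use a part of $u$ that it has already revealed. If this part has norm $r$, the instance spends $z^2/r^2$ of its squared length on it, and only the rest can probe new weights. Once revealed, the new weights increase $r$ and make the next stage cheaper. Formula (1) follows this growth from $0$ to $U$.

In Section 3 we turn this strategy into a lower bound, construct a master that matches it, and treat the square and power losses. Section 4 is about logistic regression. In Section 5 we prove a larger lower bound for GD itself and, for exp-concave losses, remove the need to know $T$ or $K$.

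## 2. THE PREDICTION GAME

Outcomes belong to a compact set $\mathcal Y\subset\mathbb R$, and instances satisfy $\|x_t\|\le1$. (Instances of norm at most $R$ are handled by replacing $U$ with $RU$.) In trial $t$ the master outputs a real number $\hat z_t$ and pays $\ell(y_t,\hat z_t)$. A linear master outputs $\hat z_t=\hat w_t\cdot x_t$, where $\hat w_t\in\mathbb R^N$ depends only on earlier trials. A free master outputs any function of $x_t$ and the earlier trials.

We write $\ell'$ for the derivative in the second argument, and we assume the following throughout.

**(A)** The loss is nonnegative, $\ell$ and $\ell'$ are continuous on $\mathcal Y\times\mathbb R$, each $\ell(y,\cdot)$ is strictly convex, and $\ell'(y_0,0)\ne0$ for some $y_0\in\mathcal Y$.

The last clause excludes only the trivial game in which predicting $0$ is always best. Fix $U>0$ and let $Z$ be the maximum of $|\ell'|$ on $\mathcal Y\times[-U-1,U+1]$. We denote the Taylor remainder by
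$$
D(y;z',z)=\ell(y,z')-\ell(y,z)-\ell'(y,z)(z'-z)\ge0 .
$$

To treat both types of bound together, we measure the length of the game with a *clock* $c(y,z)$. The *trial clock* is $c=1$ and the *loss clock* is $c=\ell$. We require that, for some $a>0$,
$$
\ell'(y,z)^2\le a\,c(y,z)\qquad\text{for all }y\in\mathcal Y,\ |z|\le U+1. \tag{2}
$$
For the trial clock this holds with $a=Z^2$. For the loss clock it is the self-bounding condition (17) of [3], restricted to an interval.

A trial sequence of any finite length $T\ge0$ and a vector $u$ form a *$K$-admissible pair* if
$$
\|u\|\le U\qquad\text{and}\qquad\sum_{t=1}^T c(y_t,u\cdot x_t)\le K.
$$
The regret on this pair is $\sum_t\ell(y_t,\hat z_t)-\sum_t\ell(y_t,u\cdot x_t)$. The minimax regret $\mathcal R(N,K)$ is the infimum, over masters of the given kind, of the supremum of the regret over $K$-admissible pairs. The master may depend on $\ell,U,N$, and $K$.

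The two kinds of master differ only through the next definition. Let $P$ be a finitely supported distribution of pairs $(y,z)$.

* $P$ is *balanced for linear masters* if $\mathbb E_P[z\,\ell'(y,z)]=0$.
* $P$ is *balanced for free masters* if $z$ is constant under $P$ and $\mathbb E_P[\ell'(y,z)]=0$.

For $r>0$ define
$$
v(r)=\sup_P\frac{\mathbb E_P\big[(1-z^2/r^2)\,\ell'(y,z)^2\big]}{\mathbb E_P[c(y,z)]}, \tag{3}
$$
where $P$ ranges over the balanced distributions on $\mathcal Y\times(-r,r)$ with $\mathbb E_P[c]>0$. The supremum of the empty set is $0$. Every balanced distribution is a mixture of balanced distributions with at most two atoms, so two atoms suffice in (3).

The function $v$ is nondecreasing, and $0\le v\le a$ on $(0,U+1]$. Let $\kappa=\kappa(U)$ be given by (1). When needed, the subscripts "lin" and "free" indicate the kind of master. Note that $v_{\rm free}\le v_{\rm lin}$.

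## 3. LINEAR REGRESSION

**Theorem 1.** *Fix $U>0$, a kind of master, and a clock, and assume* (A) *and* (2). *Let $K\to\infty$, and suppose that either*

(i) *$N\ge K$, or*

(ii) *$N/\sqrt K\to\infty$ and $\ell'(y,\cdot)$ is Lipschitz on $[-U,U]$, uniformly in $y$.*

*Then*
$$
\mathcal R(N,K)=\big(\kappa(U)+o(1)\big)\sqrt K .
$$
*The upper bound is attained by deterministic masters and holds uniformly over all $N\ge1$. The lower bound holds also for the expected regret of randomized masters.*

Some condition on the dimension is necessary. For exp-concave losses and the trial clock, linear masters can achieve regret $O(N\ln K)$ [7]. In that case the threshold in (ii) cannot be lowered by more than a logarithmic factor.

### 3.1. Lower Bounds

Random outcomes on orthogonal instances are the standard source of lower bounds in this game [4, 11, 16]. We use that device in several phases, and build the instances of each phase from the reference vector produced by the earlier ones.

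*Proof of the lower bound in Theorem 1.* The empty sequence has regret $0$, so assume $\kappa>0$. Fix $0<\varepsilon<1$. Since $v$ is monotone, the integral (1) is a limit of lower Riemann sums. We can therefore choose radii $0<r_1<\dots<r_{k+1}=U$ and balanced distributions $P_j$ on $\mathcal Y\times(-r_j,r_j)$, for $j\le k$, such that the quantities
$$
s_j=\mathbb E_{P_j}[(1-z^2/r_j^2)\ell'^2],\qquad c_j=\mathbb E_{P_j}[c],\qquad v_j=s_j/c_j,\qquad h_j=\sqrt{r_{j+1}^2-r_j^2}
$$
are positive and
$$
W:=\sum_{j=1}^k h_j^2v_j\ge(1-\varepsilon)\kappa^2 .
$$
These choices do not depend on $K$.

Let $n=\min\{\lfloor (N-1)/k\rfloor,\lfloor K\rfloor\}$. Then $n/\sqrt K\to\infty$, and $n=\Theta(K)$ in case (i). Set aside one coordinate vector $e_0$ and $k$ disjoint blocks of $n$ further coordinates. Put $u_1=r_1e_0$.

*The sequence.* Phase $j$ starts with a vector $u_j$ of norm $r_j$, supported on $e_0$ and the earlier blocks. It lasts
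$$
T_j=\left\lfloor\frac{(1-\varepsilon)Kh_j^2v_j}{c_jW}\right\rfloor
$$
trials. In each of them, draw $(y_t,z_t)$ from $P_j$ and a fair sign $\sigma_t$, all independently. The outcome is $y_t$ and the instance is
$$
x_t=\frac{z_t}{r_j^2}\,u_j+\xi_te_{i(t)},\qquad \xi_t=\sigma_t\sqrt{1-z_t^2/r_j^2},
$$
where $i(t)$ runs cyclically through block $j$. Thus $\|x_t\|=1$. With $\gamma_t=\ell'(y_t,z_t)$, set
$$
S_j=\sum_{t\text{ in phase }j}\gamma_t\xi_te_{i(t)},\qquad u_{j+1}=u_j-h_j\frac{S_j}{\|S_j\|}.
$$
If $S_j=0$, use any fixed unit vector of block $j$ in place of $S_j/\|S_j\|$. The reference vector is $u=u_{k+1}$, which has norm $U$. The total number of trials is $T=\Theta(K)$.

*The loss of the reference predictor.* In phase $j$ we have $u\cdot x_t=z_t+d_t$, where $d_t=\xi_t\,u\cdot e_{i(t)}$. The sum of $\gamma_td_t$ over this phase is $u\cdot S_j=-h_j\|S_j\|$. Each coordinate serves as $i(t)$ at most $O(K/n)$ times, so $\sum_td_t^2=O(K/n)$ and $\sum_t|d_t|=O(K/\sqrt n)$.

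By uniform continuity of $\ell'$, for every $\theta>0$ there is $C_\theta$ such that $D(y;z+d,z)\le\theta|d|+C_\theta d^2$ whenever $z,z+d\in[-U,U]$. In case (ii) we may take $\theta=0$. In both cases the remainders therefore sum to $o(\sqrt K)$, uniformly over the random choices. Hence
$$
\sum_t\ell(y_t,u\cdot x_t)\le\sum_t\ell(y_t,z_t)-\sum_jh_j\|S_j\|+o(\sqrt K). \tag{4}
$$

Let $G$ be the event that $\sum_tc(y_t,z_t)\le K$ and that $\|S_j\|^2\ge(1-\varepsilon)T_js_j$ for every $j$. The first sum has mean at most $(1-\varepsilon)K$ and variance $O(K)$. The $n$ coordinates of $S_j$ are independent, and each is a sum of $O(K/n)$ independent, bounded, symmetric variables. Each has fourth moment $O(K^2/n^2)$, so $\|S_j\|^2$ has mean $T_js_j$ and variance $O(K^2/n)$. Chebyshev's inequality gives
$$
\Pr(G^c)=O(1/n)=o(K^{-1/2}). \tag{5}
$$
On $G$, the choice of $T_j$ and (4) yield
$$
\sum_t\ell(y_t,u\cdot x_t)\le\sum_t\ell(y_t,z_t)-(1-\varepsilon)\sqrt{KW}+o(\sqrt K). \tag{6}
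$$
In particular, for large $K$ the pair is $K$-admissible on $G$, for either clock.

*The loss of the master.* Fix a deterministic master and let
$$
X_t=\ell(y_t,\hat z_t)-\ell(y_t,z_t)\ge\gamma_t(\hat z_t-z_t).
$$
We claim that the right-hand side has mean zero given the past. For a linear master it equals
$$
\gamma_tz_t\big(\hat w_t\cdot u_j/r_j^2-1\big)+\gamma_t\xi_t\,\hat w_t\cdot e_{i(t)},
$$
and both $\gamma_tz_t$ and $\gamma_t\xi_t$ have mean zero. For a free master $z_t$ is constant within the phase, so $x_t$ is independent of $y_t$ given the past, and $\gamma_t$ has mean zero. Thus $X_t$ has nonnegative conditional mean.

Since $X_t$ may be very large outside $G$, we truncate it. We have $X_t\ge-C_0$, where $C_0$ is the maximum of $\ell$ on $\mathcal Y\times[-U,U]$. Each possible value of $(y_t,z_t,\sigma_t)$ has probability at least some constant $\pi>0$. The variable $X_t'=\min\{X_t,C_0/\pi\}$ still has nonnegative conditional mean: if any value is truncated, that value alone contributes at least $C_0$ to the mean. By (5),
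$$
\mathbb E\Big[\mathbf 1_G\sum_tX_t\Big]\ge\mathbb E\Big[\mathbf 1_G\sum_tX'_t\Big]\ge-\frac{TC_0}{\pi}\Pr(G^c)=-o(\sqrt K).
$$

Together with (6), this shows that the expected regret conditioned on $G$ is at least $(1-\varepsilon)^{3/2}\kappa\sqrt K-o(\sqrt K)$. Neither the distribution nor the error term depends on the master, so the bound extends to randomized masters by averaging. Let $\varepsilon\to0$. ∎

### 3.2. Upper Bounds

Our master makes a small correction to a linear prediction. The correction comes from the dual of the moment problem (3).

**Lemma 2.** *For each $0<\varepsilon<1$ there is $\tau_0>0$ with the following property. If $\varepsilon\le r\le U+1$, $|s|\le r-\varepsilon$, and $0<\tau\le\tau_0$, then there are numbers $\hat z\in(-r,r)$ and $b$ such that $\hat z+\tau b=s$ and*
$$
(1-\hat z^2/r^2)\,\ell'(y,\hat z)^2\le v(r)\,c(y,\hat z)+b\,\ell'(y,\hat z)\qquad\text{for all }y\in\mathcal Y. \tag{7}
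$$
*If $v=v_{\rm lin}$, one can take $\hat z=s/(1+\tau\mu(r))$, where $\mu(r)$ does not depend on $s$ or $\tau$.*

*Proof.* See Appendix A. ∎

Fix $0<\varepsilon\le\min\{1/3,U/a\}$, and define
$$
\hat v(r)=\varepsilon+\frac1\varepsilon\int_\varepsilon^{2\varepsilon}v\big(\min\{r,U+\varepsilon\}+s\big)\,ds,\qquad V(s)=\int_0^s\hat v(\sqrt{s'})\,ds' .
$$
The function $\hat v$ is continuous and nondecreasing, with values in $[\varepsilon,a+1]$. Hence $V$ is increasing, convex, continuously differentiable, and $(a+1)$-Lipschitz. Moreover $V(U^2)\ge\varepsilon U^2$, and $V(U^2)\to\kappa^2$ as $\varepsilon\to0$ by dominated convergence. Set
$$
\eta=\sqrt{V(U^2)/K},\qquad\lambda=\varepsilon^6K .
$$

Writing $g_i=\ell'(y_i,\hat z_i)$, the master forms the convex functions
$$
J_t(w)=\|w\|^2+\frac1\lambda\sum_{i<t}g_i^2(w\cdot x_i-\hat z_i)^2,\qquad
F_t(w)=\frac{V(J_t(w))}{2\eta}+\sum_{i<t}g_i(w\cdot x_i-\hat z_i).
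$$
It computes the minimizer $w_t$ of $F_t$ over $\|w\|\le U$, and sets
$$
r_t=\min\big\{\sqrt{J_t(w_t)},\,U+\varepsilon\big\}+\varepsilon,\qquad
\eta_t=\frac{\eta}{\hat v\big(\sqrt{J_t(w_t)}\big)} .
$$
It then obtains $\hat z_t$ and $b_t$ from Lemma 2 with $r=r_t$, $s=w_t\cdot x_t$, and $\tau=\eta_t/2$.

The lemma applies for large $K$, because $|w_t\cdot x_t|\le\|w_t\|\le r_t-\varepsilon$ and $\eta_t\le\eta/\varepsilon$. When $v=v_{\rm lin}$, this master is linear, with weights $w_t/(1+\eta_t\mu(r_t)/2)$. By the definition of $\hat v$,
$$
\eta_t\,v(r_t)\le\eta. \tag{8}
$$

The scheme is a form of regularized leader, and several of its ingredients are known. Quadratic terms built from past gradients appear in [7], radial potentials in [12], and predictions obtained from a one-dimensional fixed point in defensive forecasting [15]. What produces the constant (1) is the composition of $V$ with $J_t$. The minimum of $J_t$ is the value of a ridge regression on the master's own predictions, and it measures how much of $\|u\|^2$ has been revealed.

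Let $\tilde w_t$ be the unconstrained minimizer of $J_t$, let $\rho_t^2=J_t(\tilde w_t)$, and let
$$
Q_t=\Big(I+\frac1\lambda\sum_{i<t}g_i^2x_ix_i^\top\Big)^{-1}.
$$
Then
$$
J_t(w)=\rho_t^2+(w-\tilde w_t)^\top Q_t^{-1}(w-\tilde w_t). \tag{9}
$$

**Fact 3.** *For all vectors $x$ and $u$,*
$$
(\tilde w_t\cdot x)^2\le\rho_t^2\big(\|x\|^2-x^\top Q_tx\big), \tag{10}
$$
$$
\sum_{t=1}^Tg_t^2(\tilde w_t\cdot x_t-\hat z_t)^2\le(\lambda+Z^2)\,J_{T+1}(u). \tag{11}
$$

*Proof.* For every real $s$ we have $J_t(w)\ge\|w\|^2\ge2s\,w\cdot x-s^2\|x\|^2$. Substituting $w=\tilde w_t+sQ_tx$ and using (9) gives
$$
\rho_t^2-2s\,\tilde w_t\cdot x+s^2\big(\|x\|^2-x^\top Q_tx\big)\ge0 .
$$
Since this holds for all $s$, (10) follows. Minimizing $J_{t+1}$ with the help of (9) gives the familiar ridge regression identity (see [2])
$$
\rho_{t+1}^2-\rho_t^2=\frac{g_t^2(\tilde w_t\cdot x_t-\hat z_t)^2}{\lambda+g_t^2x_t^\top Q_tx_t}.
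$$
The denominator is at most $\lambda+Z^2$. Sum over $t$, using $\rho_1=0$ and $\rho_{T+1}^2\le J_{T+1}(u)$. ∎

**Lemma 4.** *Let $M=\sum_tc(y_t,\hat z_t)$ and $E_t=g_t^2\max\{0,\;x_t^\top Q_tx_t-1+\hat z_t^2/r_t^2\}$. For every $u$ with $\|u\|\le U$,*
$$
\sum_{t=1}^Tg_t(\hat z_t-u\cdot x_t)\le\frac{V(J_{T+1}(u))}{2\eta}+\frac{\eta M}{2}+\frac{\eta}{2\varepsilon}\sum_{t=1}^TE_t . \tag{12}
$$

*Proof.* The function $V$ lies above its tangent at $J_t(w_t)$, whose slope is $\eta/\eta_t$. Therefore
$$
F_t(w)\ge F_t(w_t)+\nabla F_t(w_t)\cdot(w-w_t)+\frac{(w-w_t)^\top Q_t^{-1}(w-w_t)}{2\eta_t}.
$$
The gradient term is nonnegative for $\|w\|\le U$, by optimality of $w_t$. Since $J_{t+1}\ge J_t$ and $w_t\cdot x_t-\hat z_t=\eta_tb_t/2$, we also have
$$
F_{t+1}(w)\ge F_t(w)+g_t\,x_t\cdot(w-w_t)+\eta_tb_tg_t/2 .
$$
Combine the two inequalities at $w=w_{t+1}$, and bound the resulting quadratic from below by its unconstrained minimum. This gives
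$$
F_t(w_t)-F_{t+1}(w_{t+1})\le\frac{\eta_t}2\big(g_t^2x_t^\top Q_tx_t-b_tg_t\big)\le\frac\eta2\,c(y_t,\hat z_t)+\frac{\eta}{2\varepsilon}E_t ,
$$
where the last step uses (7) and (8). Sum over $t$, using $F_1(w_1)=0$ and $F_{T+1}(w_{T+1})\le F_{T+1}(u)$. ∎

The left-hand side of (12) is the regret plus the sum of the Taylor remainders. The general analysis in [3] discards these remainders. We use them to show that $J_{T+1}(u)$ is close to $\|u\|^2$.

*Proof of the upper bound in Theorem 1.* Consider a $K$-admissible pair whose regret $\Delta$ is nonnegative. Below, $C$ and the asymptotic terms may depend on $\ell,U,\varepsilon$, but not on $N$ or on the pair. For either clock,
$$
M\le K+\Delta,\qquad\sum_tE_t\le\sum_tg_t^2\le aM. \tag{13}
$$

Let $m$ be the number of trials with $|u\cdot x_t-\hat z_t|\ge\varepsilon^4$. By strict convexity and compactness, there is $\delta>0$, depending only on $\ell,U,\varepsilon$, such that $D(y_t;u\cdot x_t,\hat z_t)\ge\delta$ in each of these trials. The left-hand side of (12) is thus at least $\Delta+\delta m$. Separating these trials from the others in $J_{T+1}(u)$ gives
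$$
J_{T+1}(u)\le U^2+a\varepsilon^2\frac MK+\frac{Cm}K. \tag{14}
$$
As $V$ is Lipschitz, (12)–(14) imply
$$
\Delta+\delta m\le C\sqrt K+\frac{C(\Delta+m)}{\sqrt K}.
$$
Hence $\Delta$ and $m$ are $O(\sqrt K)$, and $M\le(1+o(1))K$. Since $a\varepsilon\le U$, for large $K$ we obtain
$$
J_{T+1}(u)\le U^2+a\varepsilon^2+o(1)\le(U+\varepsilon)^2. \tag{15}
$$

We can now improve the estimate of $\sum_tE_t$. The number $\rho_t^2$ is at most both $J_t(w_t)$ and $J_{T+1}(u)$, so $\rho_t\le r_t$. Then (10) gives $|\tilde w_t\cdot x_t|\le r_t$ and
$$
x_t^\top Q_tx_t\le1-(\tilde w_t\cdot x_t)^2/r_t^2 .
$$
Consequently,
$$
E_t\le g_t^2\,\frac{|\hat z_t^2-(\tilde w_t\cdot x_t)^2|}{r_t^2}\le\frac2\varepsilon\,g_t^2\,|\hat z_t-\tilde w_t\cdot x_t| .
$$
By the Cauchy–Schwarz inequality, (11), and (15),
$$
\sum_tE_t\le\frac{2(U+1)}\varepsilon\sqrt{aM(\lambda+Z^2)}\le\big(2\varepsilon^2\sqrt a\,(U+1)+o(1)\big)K .
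$$
Substituting this bound and the first inequality of (15) into (12), we find
$$
\frac{\Delta}{\sqrt K}\le\sqrt{V(U^2)}\,\big(1+\varepsilon\sqrt a\,(U+1)\big)+\frac{a(a+1)\varepsilon^2}{2\sqrt{V(U^2)}}+o(1).
$$
Recall that $V(U^2)\ge\varepsilon U^2$ and $V(U^2)\to\kappa^2$. Letting first $K\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

### 3.3. Square and Power Loss Bounds

In the examples, limits in $U$ are taken after the limit in $K$ that defines the leading constant.

**Corollary 5.**

(a) *For the square loss, $\mathcal Y=[1,2]$, the loss clock, and $U\ge1$,*
$$
\kappa_{\rm lin}=2U,\qquad\kappa_{\rm free}=2\sqrt{U^2-1-2\ln U}.
$$

(b) *For $\ell(y,z)=|z-y|^p$ with $p>1$, $\mathcal Y=[-1,1]$, and the trial clock, $\kappa_{\rm free}=pU$. If $p\le2$, then also $\kappa_{\rm lin}=pU$. If $p>2$, then as $U\to\infty$,*
$$
\kappa_{\rm lin}^2\sim\frac4p\Big(1-\frac1p\Big)^{p-1}\Big(1-\frac2p\Big)^{p/2-1}U^p .
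$$

*Proof.* (a) Here $\ell'^2=4\ell$, so $v\le4$. A point mass with $z=0$ is balanced for linear masters and gives $v_{\rm lin}=4$. For free masters, a balanced distribution with positive mean loss exists exactly when $1<z<2$. Thus $v_{\rm free}(r)=4\max\{0,1-1/r^2\}$, and integration gives the claim.

(b) A distribution balanced for free masters has $|z|\le1$. Under it, $\ell'$ has mean zero and lies between $-p(1-z)^{p-1}$ and $p(1+z)^{p-1}$. Its variance is therefore at most $p^2(1-z^2)^{p-1}\le p^2$. Equality holds for $z=0$ and a fair outcome in $\{-1,1\}$. Hence $v_{\rm free}=p^2$.

For linear masters, put $e=|z-y|$ and $m_p=(1-1/p)^{p-1}$. Then
$$
z\ell'=pe^p+y\ell'\ge p(e^p-e^{p-1})\ge-m_p, \tag{16}
$$
with equality throughout at $(y,z)=(1,1/p)$. Balance gives $\mathbb Ee^p\le\mathbb Ee^{p-1}\le(\mathbb Ee^p)^{1-1/p}$, so $\mathbb Ee^p\le1$. If $p\le2$, it follows that $\mathbb E\ell'^2=p^2\,\mathbb Ee^{2p-2}\le p^2$, and so $v_{\rm lin}=p^2$.

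Now let $p>2$, and put
$$
\beta=\max_{0<s<1}(1-s^2)s^{p-2}=\frac2p\Big(1-\frac2p\Big)^{p/2-1}.
$$
By (16) and balance, $\mathbb E\max\{z\ell',0\}\le m_p$. For $|z|\ge\Lambda>1$ we have $z\ell'>0$ and $\ell'^2\le p(1+1/\Lambda)^{p-1}|z|^{p-2}\,z\ell'$. Therefore
$$
v_{\rm lin}(r)\le p^2(\Lambda+1)^{2p-2}+(1+1/\Lambda)^{p-1}p\,m_p\,\beta\,r^{p-2}.
$$
For the reverse bound, fix $0<s<1$. Give probability $m_p/(m_p+p(sr)^p)$ to $(y,z)=(0,sr)$ and the remaining probability to $(1,1/p)$. This distribution is balanced. As $r\to\infty$, its first atom contributes
$$
(1+o(1))\,p\,m_p\,(sr)^{p-2} \tag{17}
$$
to $\mathbb E\ell'^2$. Multiply by $1-s^2$ and optimize over $s$. Since $\Lambda$ is arbitrary, $v_{\rm lin}(r)\sim p\,m_p\beta r^{p-2}$. Integration gives $\kappa_{\rm lin}^2\sim2m_p\beta U^p$. ∎

The upper bound $2U$ in (a), and the free value for $p=2$ in (b), are the known constants of [4, 16]. For $p=4$, the general constant $ZU$ with predictions confined to $[-U,U]$ is $4U(U+1)^3$. The true constants are asymptotically $\sqrt{27/128}\,U^2$ for linear masters and exactly $4U$ for free masters. Upper bounds growing like $U^{p/2}$ and like $U$ were discussed by Gerchinovitz and Yu [5] for $\ell_1$-balls.

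## 4. NONLINEAR REGRESSION

With a loss $L$ and a transfer function $\phi$, Theorem 1 applies to $\ell(y,z)=L(y,\phi(z))$ whenever this composition satisfies (A) and (2). We take the entropic loss and the logistic function $\phi(z)=1/(1+e^{-z})$. Then $\ell'(y,z)=\phi(z)-y$, and Pinsker's inequality gives $\ell'^2\le\ell/2$. Let
$$
a^*=\max_{0<q<1}\frac{q^2}{-\ln(1-q)}=0.407\ldots
$$

**Corollary 6.** *For logistic regression with the entropic loss, the constants are as follows.*

| Clock | Outcomes | $\kappa_{\rm free}/U$ | $\kappa_{\rm lin}/U$ |
|---|---|---|---|
| trial | $\{0,1\}$ or $[0,1]$ | $1/2$ | $1/2$ |
| loss | $[0,1]$ | $1/\sqrt2$ | $1/\sqrt2$ |
| loss | $\{0,1\}$ | $1/(2\sqrt{\ln2})=0.600\ldots$ | tends to $\sqrt{a^*}=0.638\ldots$ as $U\to\infty$ |

*Proof.* For the first row, $z=0$ with a fair binary outcome gives $v_{\rm free}\ge1/4$. To get $v_{\rm lin}\le1/4$, it suffices to show
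$$
\ell'^2\le\tfrac14+\tfrac12z\ell' .
$$
The left-hand side is convex in $y$ and the right-hand side is affine in $y$. We may thus take $y\in\{0,1\}$, and by symmetry $y=0$. With $q=\phi(z)$, the inequality becomes
$$
\ln\frac q{1-q}-2q+\frac1{2q}\ge0 .
$$
This function vanishes at $q=1/2$. Its derivative is $(2q-1)(2q^2-q+1)/(2q^2(1-q))$, so $q=1/2$ is its minimum.

For the second row, Pinsker's inequality gives $v\le1/2$. The choice $z=0$, with $y=1/2\pm\delta$ equally likely, approaches this value as $\delta\to0$.

For the third row, a distribution balanced for free masters has $\Pr(y=1)=q=\phi(z)$. Its ratio in (3) is $(1-z^2/r^2)\,q(1-q)/H(q)$, where $H$ is the binary entropy in nats. The inequality $H(q)\ge4(\ln2)\,q(1-q)$ of [14] shows that $v_{\rm free}=1/(4\ln2)$, attained at $z=0$.

For linear masters, $v_{\rm lin}\le a^*$ because $\ell'^2\le a^*\ell$ for binary outcomes. The function defining $a^*$ has positive derivative on $(0,1/2]$, so its maximum is at some $q^*=\phi(z^*)$ with $z^*>0$. For $s>0$, weight the points $(0,z^*)$ and $(0,-s)$ in the proportion
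$$
1:\frac{z^*q^*}{s\,\phi(-s)} .
$$
This distribution is balanced. Since $\ell(0,-s)\le2\phi(-s)$, for $r>\max\{s,z^*\}$ we get
$$
v_{\rm lin}(r)\ge\frac{\big(1-(z^*/r)^2\big)(q^*)^2}{-\ln(1-q^*)+2z^*q^*/s}.
$$
Letting $r\to\infty$ and then $s\to\infty$ shows that $v_{\rm lin}(r)\to a^*$. ∎

The second row shows that the leading term of bound (21) in [3] cannot be improved for real outcomes, even by a free master. The third row shows that it can be improved for binary outcomes. By the first row, in high dimension a linear master matches the leading constant of the Bayesian method of [9]. In fixed dimension, by contrast, the two kinds of master can differ polynomially when $U$ grows with $T$ [8, 9].

The Hellinger loss with the logistic transfer function, also studied in [3], is outside the scope of Theorem 1. It is bounded and nonconstant in $z$, and so it is not convex on the real line.

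## 5. EXTENSIONS

We first compare GD itself with the optimum. GD starts from $w_1=0$, predicts $w_t\cdot x_t$, and sets $w_{t+1}=w_t-\eta g_tx_t$. Let
$$
\bar v=\sup_P\mathbb E_P[\ell'^2],
$$
where $P$ ranges over the distributions on $\mathcal Y\times(-U,U)$ that are balanced for linear masters.

**Theorem 7.** *Assume* (A), *let $N\ge2$, and use the trial clock. For any choice of constant learning rates $\eta=\eta(K)>0$, the worst-case regret of GD is at least*
$$
\big(U\sqrt{\bar v}-o(1)\big)\sqrt K .
$$
*The same holds if the weights are projected onto the ball of radius $U$ after each update.*

*Proof.* See Appendix B. ∎

We have $U^2\bar v\ge U^2v_{\rm lin}(U)\ge\kappa_{\rm lin}^2$, and the second inequality is strict unless $v_{\rm lin}$ is constant on $(0,U)$. So whenever $v_{\rm lin}$ is not constant there, no tuning makes GD optimal among linear masters. For the power loss with $p>2$, letting $s\to1$ in (17) gives $\bar v\ge(1-o(1))\,p\,m_pU^{p-2}$ as $U\to\infty$. In this limit, GD misses the optimal constant by a factor of at least $\sqrt{p/(2\beta)}>p/2$.

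The master of Section 3.2 is tuned with $K$ and $U$. For exp-concave losses, which include all our examples, it is enough to know an upper bound $U$ on the norm, and overestimating the norm does not affect the leading term.

**Corollary 8.** *Assume* (A) *and* (2). *Suppose that for some $\alpha>0$ each function $e^{-\alpha\ell(y,\cdot)}$ is concave on $[-U-1,U+1]$. Then there is a master of the given kind, not depending on $K$, whose regret on every $K$-admissible pair is at most $(\kappa(\|u\|)+o(1))\sqrt K$, uniformly in $u$ and $N$.*

*Proof.* Run a copy of the master of Section 3.2 for each triple $(U',\varepsilon,K')$ for which it is defined, where $U'/U\in(0,1]$ and $\varepsilon$ are rational and $K'$ is a positive integer. Give this copy prior weight $\omega(U',\varepsilon)/(K'(K'+1))$, where $\omega$ is a fixed positive probability distribution.

All copies predict in $[-U-1,U+1]$. Their exponentially weighted average with rate $\alpha$ exceeds the loss of any copy by at most $\alpha^{-1}$ times the logarithm of the inverse prior weight [10]. If the copies are linear masters, so is the average.

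Fix $\theta>0$. By continuity of $\kappa$, finitely many radii $U'$ suffice to provide, for each $u$, one with $U'\ge\|u\|$ and $\kappa(U')\le\kappa(\|u\|)+\theta$. For each such radius, fix $\varepsilon$ so that the copy with $K'=\lceil K\rceil$ has regret at most $(\kappa(U')+\theta)\sqrt K$ for large $K$. Averaging adds $O(\ln K)$, and $\theta$ is arbitrary. ∎

The lower bound in Section 3.1 does not use strict convexity, but the upper bound does. We have not determined the constant for convex losses with linear pieces, for $N$ of the same order as $\sqrt K$, or for the simplex on which Exponentiated Gradient works.

## APPENDIX A: PROOF OF LEMMA 2

Let $f$ and $\psi$ be real functions on a set. Suppose that $\mathbb Ef\le0$ for every distribution that has at most two atoms and satisfies $\mathbb E\psi=0$. Point masses show that $f\le0$ wherever $\psi=0$. If $\psi(A)>0>\psi(B)$, then weights proportional to $-\psi(B)$ and $\psi(A)$ show that $f(A)/\psi(A)\le f(B)/\psi(B)$. It follows that
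$$
\sup_{\psi>0}\frac f\psi\le\inf_{\psi<0}\frac f\psi, \tag{18}
$$
and that $f\le\mu\psi$ everywhere for each real $\mu$ between these two quantities.

We apply this to
$$
f(y,z)=(1-z^2/r^2)\,\ell'(y,z)^2-v(r)\,c(y,z).
$$
By (3), $\mathbb E_Pf\le0$ for every balanced $P$ on $\mathcal Y\times(-r,r)$. This includes the case $\mathbb E_Pc=0$, where (2) forces $\ell'=0$ on the support.

*Linear masters.* Take $\psi=z\ell'$ on $\mathcal Y\times(-r,r)$. Since $\ell'(y_0,0)\ne0$, there are fixed points $A,B$ with $|z|<\varepsilon$ and $\psi(A)>0>\psi(B)$. Both sides of (18) lie between $f(A)/\psi(A)$ and $f(B)/\psi(B)$, which are bounded uniformly over $r\in[\varepsilon,U+1]$. We can thus choose $\mu(r)$ with $f\le\mu(r)z\ell'$ and $|\mu(r)|\le\mu_0$, for a constant $\mu_0$.

Put $\hat z=s/(1+\tau\mu(r))$ and $b=\mu(r)\hat z$, so that $\hat z+\tau b=s$. For small enough $\tau_0$ we have $|\hat z-s|<\varepsilon$. Hence $|\hat z|<r$, and (7) holds.

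*Free masters.* Fix $z\in(-r,r)$ and take $\psi=\ell'(\cdot,z)$ on $\mathcal Y$. Since $f\le\psi^2$, the left-hand side of (18) is at most $Z$ and the right-hand side is at least $-Z$. Therefore
$$
I(z)=\{b\in[-Z,Z]:\ f(y,z)\le b\,\ell'(y,z)\text{ for all }y\}
$$
is a nonempty closed interval. By continuity of $f$ and $\ell'$, the graph of $I$ is closed in $(-r,r)\times[-Z,Z]$.

If $\tau_0Z<\varepsilon$, the set-valued map $b\mapsto I(s-\tau b)$ is defined on all of $[-Z,Z]$. By Kakutani's theorem it has a fixed point $b$. Take $\hat z=s-\tau b$. ∎

## APPENDIX B: PROOF OF THEOREM 7

Let $T=\lfloor K\rfloor$ and $g_0=\ell'(y_0,0)\ne0$. By passing to subsequences, we may assume that $\eta\sqrt T\to\theta\in[0,\infty]$. Let $e_1,e_2$ be coordinate vectors.

*Case $\theta=\infty$.* Use the outcome $y_0$ and the instance $\pm e_1$, with the sign chosen so that $g_0\hat z_t\ge0$. By convexity, the regret against $u=0$ in trial $t$ is at least $|g_0|\,\|w_t\|$, and $|g_t|\ge|g_0|$. With or without projection,
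$$
\|w_t\|+\|w_{t+1}\|\ge\min\{\eta|g_0|,U\}.
$$
The total regret divided by $\sqrt T$ therefore tends to infinity.

*Case $\theta=0$.* Use the outcome $y_0$ and the instance $-\xi\,\mathrm{sgn}(g_0)\,e_1$. Here $\xi\in(0,1]$ is a constant such that $|\ell'(y_0,z)-g_0|\le|g_0|/2$ for $|z|\le\xi U$. While the weights stay inside the ball, each trial increases the first weight by an amount between $\eta\xi|g_0|/2$ and $2\eta\xi|g_0|$. So this weight stays in $[0,U/2]$ for
$$
\min\{T,\ \lfloor U/(4\eta\xi|g_0|)\rfloor\}
$$
trials. Each of them has regret at least $\xi|g_0|U/4$ against $u=Ue_1$. Stop after these trials. Again the regret divided by $\sqrt T$ tends to infinity.

*Case $0<\theta<\infty$.* In the definition of $\bar v$ it suffices to consider two types of distribution: a single atom with $z=0$ and $\ell'\ne0$, or two atoms at which $z\ell'$ has opposite nonzero signs. Fix such a $P$. Take $r<U$ larger than $|z|$ on its support, and let $u=re_1$.

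In the first stage, use the trials of the preceding case with $\xi=T^{-1/4}$, until the first weight reaches $r$. This takes $O(1/(\eta\xi))=O(T^{3/4})$ trials. Each has Taylor remainder $o(\xi)$, so the remainders sum to $o(\sqrt T)$.

In each remaining trial, choose an atom $(y,z)$ with $(w_{t,1}-r)\,z\ell'(y,z)\ge0$. Use the outcome $y$ and the instance
$$
x_t=\frac zr\,e_1\pm\sqrt{1-z^2/r^2}\;e_2,
$$
with the sign chosen so that $w_{t,2}\,x_{t,2}\,\ell'(y,z)\ge0$.

For large $T$, both $|w_{t,1}-r|$ and $|w_{t,2}|$ stay at most $\eta Z$. This is true at the start of the stage. If it is true in trial $t$, then $\hat z_t=z+O(\eta)$, so $g_t=\ell'(y,z)+o(1)$ has the sign of $\ell'(y,z)$. Each of the two coordinates then moves by at most $\eta Z$, and a coordinate that is off its target does not move in the direction away from it. In particular, no projection occurs, and each Taylor remainder is $o(\eta)$.

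The net movement of the first weight in this stage is $O(\eta)$. Hence the average of $z\ell'(y,z)$ over the chosen atoms tends to zero, and their empirical distribution tends to $P$. By Fact 1 of [3], the regret equals
$$
\frac{\|u\|^2-\|u-w_{T+1}\|^2}{2\eta}+\frac\eta2\sum_tg_t^2\|x_t\|^2-\sum_tD(y_t;u\cdot x_t,\hat z_t).
$$
By the estimates above, this is
$$
\frac{r^2}{2\eta}+\frac{\eta T}2\,\mathbb E_P[\ell'^2]+o(\sqrt T)\ \ge\ r\sqrt{T\,\mathbb E_P[\ell'^2]}-o(\sqrt T).
$$
Let $r\to U$ and take the supremum over $P$. ∎
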